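\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RM}{R_{Mode}}
\newcommand{\RB}{R_{Bayes}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\Large \bf The Limits of Joint-Mode Prediction of Quantitative and Qualitative Responses under Log-Concave Errors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The generative approach of \cite{kang} predicts quantitative and qualitative (QQ) responses by their joint mode given the predictors.
Its theory rests on the fact that, under normal errors, the class chosen in this way is the Bayes class.
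We study how far this fact extends when the classes are shifts of one known log-concave density and there are $q$ quantitative responses.
With at least two predictors, normal densities are the only positive, differentiable and strictly log-concave densities for which the rule is Bayes for all shifts, priors and rotations of the variables.
For two equally likely classes, the error $R$ of the rule and the Bayes error $R_*$ satisfy the sharp inequality $(2R_*)^{1/(q+1)}+(1-2R)^{1/(q+1)}\ge1$.
If the density is also centrally symmetric, then $R\le(2^{q+1}-1)R_*$, and this constant is best possible.
With any number of classes and any priors, the worst error for fixed $q$ is $R_*^{1/(q+1)}$ up to a logarithmic factor, and some such factor is necessary.
When the curvature of the log-density is within a factor $1\pm\eps$ of a normal one, the worst excess error vanishes if and only if $\eps^2q\to0$.
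None of the bounds depends on the number of predictors.
\end{abstract}

\section{Introduction}
Many studies need to predict a class label together with one or more continuous measurements.
The stability and the mixing enthalpy of a Heusler compound are one such pair of quantitative and qualitative (QQ) responses.
For these data, \cite{kang} proposed the generative method GAQQ, in which the predictors and the quantitative response are jointly normal within each class.
At a new observation, GAQQ fills in the most likely quantitative response under each class, and keeps the class whose completed observation has the highest prior-weighted density.
Their Proposition 2 shows that this is the same as linear discriminant analysis on the predictors alone, and all four of their theorems rely on that reduction.
The procedure itself makes sense for any density, and recent work on mixed responses has moved toward weaker distributional assumptions \citep{wang,hwang}.
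It is therefore natural to ask how much of the guarantee survives without normality.

The issue is that the procedure maximizes over the unobserved response, whereas the Bayes rule integrates it out.
Two lines of earlier work bear on this difference.

The first line is statistical.
Laplace's method relates an integral to a maximum through a curvature correction \citep{tierney}, and it can fail when the dimension of the integral grows \citep{shun}.
\cite{berger} gave examples in which a profile likelihood misleads and an integrated likelihood does not.
\cite{ping} reported gains from integrating out hidden variables in structured prediction.
Log-concave densities, a standard extension of the normal family, were used for classification by \cite{chen}, with all variables observed.
These works do not determine the worst classification error that maximization can cause.

The second line comes from convex geometry, where maximizing over some coordinates is a projection and integrating over them measures a section.
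\cite{rogers} compared the volumes of sections and projections, and \cite{berwald} compared the moments of a concave function.
\cite{alonso} extended both results to log-concave functions.
Cones are often extremal in such problems \citep{grunbaum}.
These inequalities concern a single function, while a classifier compares several translates of it.

In this work, we run the GAQQ prediction procedure with the true density in a log-concave location model, and call it the \emph{joint-mode rule}.
All parameters are known, so any loss is due to the procedure and not to estimation.

We obtain four results, which to our knowledge are new.
First, among positive, differentiable and strictly log-concave densities with at least two predictors, exactness of the rule under all rotations characterizes the normal distribution.
Second, for two equally likely classes we find the exact worst error at every value of the Bayes error.
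With one quantitative response, a Bayes error of $1\%$ can become $13.1\%$, while under central symmetry the error can at most triple.
Third, we give a bound that holds for all numbers of classes and all priors.
Its exponent is sharp and a logarithmic factor is unavoidable, although we do not determine the power of the logarithm.
Fourth, for nearly normal densities and two equally likely classes we find the limiting worst error.
It shows that, with $q$ quantitative responses, the curvature must be normal to accuracy $o(q^{-1/2})$.

Section \ref{sec:model} describes the model and the rule, and Section \ref{sec:theory} states the theorems.
Section \ref{sec:examples} constructs the examples behind the lower bounds.
Section \ref{sec:discussion} discusses what remains open.
The proofs are collected in the Appendix.

\section{The Joint-Mode Rule}\label{sec:model}
\subsection{The Location Model}
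Let $X\in\R^d$ be the predictors, $Y\in\R^q$ the quantitative responses and $Z\in\{1,\dots,K\}$ the qualitative response, where $d,q\ge1$.
Write $W=(X,Y)$ and assume
\begin{equation}\label{eq:model}
\Pr(Z=k)=\pi_k>0,\qquad W\mid Z=k\ \text{ has density }\ f(w-\mu_k),\qquad \mu_k=(\mu_{kX},\mu_{kY}).
\end{equation}
The GAQQ model is the case in which $f$ is normal.
Define the \emph{marginal} and the \emph{profile} of $f$ by
\[
g(x)=\int f(x,y)\,dy,\qquad h(x)=\max_y f(x,y).
\]

\subsection{Model Prediction}
Given $X=x$, Algorithm 2 of \cite{kang} takes $\hat y_k$ to be the maximizer of the density of class $k$ at $(x,y)$.
It then selects the $k$ that maximizes $\pi_kf((x,\hat y_k)-\mu_k)$.
The selected pair is the joint mode of $(Y,Z)$ given $x$.
Thus the joint-mode rule and the Bayes rule are
\begin{equation}\label{eq:rules}
\hat Z_{Mode}=\arg\max_k\ \pi_kh(x-\mu_{kX}),\qquad
\hat Z_{Bayes}=\arg\max_k\ \pi_kg(x-\mu_{kX}).
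\end{equation}
As in that algorithm, ties go to the larger label.
Denote the two misclassification probabilities by $\RM$ and $\RB$.
Here $h$ is the profile of the true density.
We do not study a normal working model fitted to non-normal data.

\begin{proposition}\label{prop:exact}
Let $f$ be upper semicontinuous and log-concave.
Then $\RM=\RB$ for all two-class shifts and priors if and only if $g$ is a constant multiple of $h$ almost everywhere.
\end{proposition}

For a normal density the conditional covariance of $Y$ does not depend on $x$, so $g/h$ is constant.
This recovers Proposition 2 of \cite{kang}.

\section{Theoretical Properties}\label{sec:theory}
Write $f=e^{-\phi}$, and let $|\cdot|$ be the Euclidean norm.
Each theorem uses some of the following conditions.
\begin{itemize}
\item (A1) $f$ is upper semicontinuous and log-concave.
\item (A2) $\phi$ is finite, differentiable and strictly convex on $\R^{d+q}$.
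\item (A3) $f(-w)=f(w)$ for all $w$.
\item (A4) $\phi$ is finite and, for a positive definite matrix $C$ and some $0\le\eps<1$, both $\phi(w)-\frac{1-\eps}{2}w'Cw$ and $\frac{1+\eps}{2}w'Cw-\phi(w)$ are convex.
\end{itemize}
For smooth $\phi$, condition (A4) says that $(1-\eps)C\preceq\nabla^2\phi\preceq(1+\eps)C$.
It implies (A2), which implies (A1).

For one fixed choice of responses, $g/h$ is constant for many densities, for instance whenever $X$ and $Y$ are independent under $f$.
The normal model has a stronger property, because any directions may serve as the responses.
The first theorem shows that this property singles it out.

\begin{theorem}\label{thm:normal}
Assume (A2) and $d\ge2$.
The following statements are equivalent.

\noindent(1) For every orthogonal matrix $U$, the model with error density $f(Uw)$ has $\RM=\RB$ for all two-class shifts and priors.

\noindent(2) $f$ is a normal density.
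\end{theorem}

We next measure the loss outside the normal family, beginning with two classes.

\begin{theorem}\label{thm:two}
Assume (A1), $K=2$ and $\pi_1=\pi_2$.
Then $\RM\le1/2$ and
\begin{equation}\label{eq:frontier}
(2\RB)^{1/(q+1)}+(1-2\RM)^{1/(q+1)}\ge1.
\end{equation}
For every $d$, every $q$ and every value of $\RB$ in $[0,1/2]$, some such model attains equality.
The largest possible value of $\RM-\RB$ is $1/2-2^{-(q+1)}$.
\end{theorem}

For $q=1$, inequality \eqref{eq:frontier} reads $\RM\le\sqrt{2\RB}-\RB$.
For fixed $q$, a vanishing Bayes error still forces $\RM\to0$, so the rule is then asymptotically sub-optimal in the sense of \cite{kang}.
Their asymptotic optimality, $\RM/\RB\to1$, can fail, and the ratio is unbounded.
Symmetry restores a bounded ratio.

\begin{theorem}\label{thm:sym}
Assume (A1), (A3), $K=2$ and $\pi_1=\pi_2$.
Then
\[
\RM\le(2^{q+1}-1)\RB.
\]
For every $d\ge2$ and every $q$, the constant cannot be reduced.
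\end{theorem}

For the multi-class problem, define the convex increasing bijection of $[0,1]$
\[
\Lambda(u)=\frac1{q!}\int_0^u\{-\ln(1-t)\}^q\,dt.
\]
Let $M_q(r)$ be the supremum of $\RM$ over all models \eqref{eq:model} that satisfy (A1) and $\RB\le r$, with $d$, $K$ and the priors unrestricted.

\begin{theorem}\label{thm:multi}
Assume (A1).
For any $K$ and any priors,
\begin{equation}\label{eq:multi}
\Lambda^{-1}(\RB)+\Lambda^{-1}(1-\RM)\ge1.
\end{equation}
Moreover, there are positive constants $c_q,C_q,r_q$, depending only on $q$, such that for $0<r\le r_q$,
\begin{equation}\label{eq:rate}
c_q\,r^{1/(q+1)}\{\ln(1/r)\}^{q^2/(q+1)}\le M_q(r)\le C_q\,r^{1/(q+1)}\{\ln(1/r)\}^{q}.
\end{equation}
The lower bound holds with equal priors.
\end{theorem}

Thus the exponent $1/(q+1)$ survives any number of classes, but the two-class rate does not survive unchanged.
The two sides of \eqref{eq:rate} differ by less than one power of the logarithm.

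Finally we consider densities close to the normal.
Under (A4) with $K=2$, let $\Sigma_X$ be the predictor block of $C^{-1}$, and put
$\Delta^2=(\mu_{2X}-\mu_{1X})'\Sigma_X^{-1}(\mu_{2X}-\mu_{1X})$.
Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:near}
Consider the models that satisfy (A4) with given $\eps$ and $q$, and with any $d$.

\noindent(1) For any $K$ and any priors, $\RM-\RB\le\eps\sqrt q/(1-\eps)$.

\noindent(2) Restrict to $K=2$, $\pi_1=\pi_2$ and a fixed $\Delta>0$.
If $\eps\to0$ and $\eps\sqrt q\to\eta\in[0,\infty]$, then $\RB\to\Phi(-\Delta/2)$ uniformly, while
\[
\sup\RM\to\frac12\Phi\Big(\eta-\frac\Delta2\Big)+\frac12\Phi\Big(-\eta-\frac\Delta2\Big).
\]
(3) Along any sequence of pairs $(\eps,q)$, the supremum of $\RM-\RB$ over the models in (1) tends to zero if and only if $\eps^2q\to0$.
\end{theorem}

The case $\eta=0$ gives the error $\Phi(-\Delta/2)$ of the normal theory.
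When $\eta=\infty$, the rule can be no better than guessing, however large the fixed separation is, even though the curvature tends uniformly to that of a normal density.
This limits the extension of GAQQ to many quantitative responses.

\section{Examples}\label{sec:examples}
The dimension $d$ in each example can be increased by adding independent standard normal predictors with no class shift.

\subsection{Two-class Settings}
The priors are equal in all three examples.

\begin{example}[A cone]\label{ex:cone}
Let $f$ be uniform on $\{(x,y):0\le x\le1,\ y\in[0,x]^q\}$, and let $\mu_{1X}=0$ and $\mu_{2X}=t\in[0,1]$.
On $[0,1]$ the profile is constant and $g(x)=(q+1)x^q$.
The joint-mode rule gives the overlap $[t,1]$ to class 2, which has the smaller marginal there.
Hence
\[
2\RM=1-t^{q+1},\qquad 2\RB=(1-t)^{q+1},
\]
and equality holds in \eqref{eq:frontier}.
Ties are not essential.
Multiplying $f$ by $e^{-\sigma x}$ makes the same decisions strict when $t>0$, and both errors converge to the values above as $\sigma\downarrow0$.
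\end{example}

\begin{table}[h]
\centering
\caption{The largest possible $\RM$, in percentage, in Theorem \ref{thm:two}.}
\begin{tabular}{cccc}
\hline\hline
$\RB$ (\%) & $q=1$ & $q=2$ & $q=3$\\
\hline
0.1 & 4.4 & 16.6 & 30.7\\
1 & 13.1 & 30.7 & 42.4\\
5 & 26.6 & 42.3 & 48.2\\
\hline\hline
\end{tabular}
\end{table}

\begin{example}[A symmetric density]\label{ex:sym}
Write $x=(s,\xi)\in\R^2$.
For $0<\sigma<1$, let $f$ be proportional to $e^{-\sigma(s+\xi)^2}$ on the symmetric convex set
\[
|s|\le1,\qquad|\xi|\le1,\qquad\max_j|y_j|\le2-|s-\xi|,
\]
and let $\mu_{2X}=-\mu_{1X}=(1-\sigma,0)$.
The classes overlap on the strip $|s|\le\sigma$, $|\xi|\le1$.
There the joint-mode rule selects class 1 exactly when $s+\xi<0$.
As $\sigma\downarrow0$, the marginals of classes 1 and 2 on the strip converge uniformly to a common multiple of $(1+\xi)^q$ and $(1-\xi)^q$.
In the limit the rule always rejects the larger one, so
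\[
\frac{\RM}{\RB}\to\frac{\int_0^1(1+\xi)^q\,d\xi}{\int_0^1(1-\xi)^q\,d\xi}=2^{q+1}-1.
\]
\end{example}

\begin{example}[A nearly normal density]\label{ex:near}
Let $d=1$, let $L=\{(x,y):|y|\le x\}$, and set
\[
\phi(w)=\frac{1-\eps}{2}|w|^2+\eps\dist(w,L)^2+\text{constant}.
\]
Both $\dist(w,L)^2$ and $|w|^2-\dist(w,L)^2=\sup_{a\in L}(2a'w-|a|^2)$ are convex.
Thus (A4) holds with $C=I$.
The proof of Theorem \ref{thm:near} shows that, for small $\eps$, the profile peaks at $0$ while the marginal peaks near $\eps\sqrt q$.
\end{example}

The loss carries over to the quantitative response.
In Examples \ref{ex:cone} and \ref{ex:sym}, let $D=|\mu_{2Y}-\mu_{1Y}|\to\infty$, which changes neither classifier.
Predict $Y$ by its conditional mode or mean in the selected class.
Since $f$ has compact support, the prediction error has length $D\cdot1\{\hat Z\ne Z\}+O(1)$.
When $\RB>0$, the ratio of the mean squared error of the joint mode to the benchmark $MSE_{Bayes}$ of \cite{kang} therefore tends to $\RM/\RB$.

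\subsection{Multi-class Settings}
The logarithm in \eqref{eq:rate} comes from rare predictor values at which the response has an unusually wide range.
The next example covers these values by narrow parts of many other classes.

\begin{example}\label{ex:multi}
Let $N\ge5$ be an integer, $b=\ln N$ and $x=(t,u_1,\dots,u_N)$.
Put $v(x)=\min\{t,bu_1,\dots,bu_N\}$.
Let $f$ be proportional to $\exp(-t+\sum_ju_j)$ on the convex set
\[
t\ge0,\qquad0\le u_j\le\ln(N+1)\ \ (1\le j\le N),\qquad y\in[0,v(x)]^q.
\]
There are $2^N$ equally likely classes, labeled in any order by $k\in\{0,1\}^N$, with
$\mu_{kX}=((b+1)\sum_jk_j,\ bk)$.
The proof of Theorem \ref{thm:multi} shows that
\begin{equation}\label{eq:example}
\RB\le\frac{4e\,b^q}{N^{q+1}},\qquad\RM\ge\frac{(b\ln2)^q}{16e\,q!\,N}.
\end{equation}
\end{example}

\section{Discussion}\label{sec:discussion}
Under normal errors, filling in the quantitative response before classifying costs nothing.
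Under log-concave errors the cost is controlled by the number of quantitative responses, uniformly in the number of predictors.
A non-normal extension of GAQQ can avoid this cost by classifying with the marginal in \eqref{eq:rules}.

Three questions remain open.
The first is the exact power of the logarithm in \eqref{eq:rate}.
The second is whether Theorem \ref{thm:normal} holds for $d=1$, where the level sets of the profile are disconnected and our proof does not apply.
The third is the exact analogue of \eqref{eq:frontier} for unequal priors.

\section*{Appendix}
We use the following known results.
\begin{itemize}
\item (F1) A log-concave density is bounded by $e^{a-c|w|}$ for some $a$ and $c>0$.
Integrating a log-concave function over some of its variables gives a log-concave function \citep{prekopa}.

\item (F2) For nonempty convex sets $A,B\subset\R^n$ and $0<t<1$, the Brunn--Minkowski inequality states that
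$\vol(tA+(1-t)B)^{1/n}\ge t\vol(A)^{1/n}+(1-t)\vol(B)^{1/n}$.

\item (F3) Let $B\subset\R^n$ be a convex body, $n\ge3$.
Suppose that, for every direction, the points where the supporting lines in that direction touch $B$ lie in a hyperplane.
Then $B$ is an ellipsoid.
This is Blaschke's theorem on shadow boundaries; see \cite{soltan} for the general form.

\item (F4) Let $Q$ have density $e^{-\psi}$, with $\psi(x)-\alpha|x|^2/2$ convex and $\alpha>0$.
Then every $1$-Lipschitz function has variance at most $1/\alpha$ under $Q$, and
$\mathrm{KL}(P\|Q)\le(2\alpha)^{-1}\E_P|\nabla\ln(dP/dQ)|^2$ whenever $dP/dQ$ is positive and $C^1$ \citep{bakry}.
\end{itemize}
Under (A1), both $g$ and $h$ are integrable and log-concave, and they vanish at infinity.
Let $P$ have density $g$, and let $Q$ have density $h/\int h$.
By \eqref{eq:rules}, the joint-mode rule is the Bayes rule of the model in which the predictor errors have law $Q$ in place of $P$.
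For $u>0$, put
\[
v_u(x)=\vol\{y:f(x,y)\ge u\}^{1/q},\qquad\text{so that}\qquad g(x)=\int_0^\infty v_u(x)^q\,du.
\]
The function $v_u$ vanishes outside the compact convex set $\{h\ge u\}$, and it is concave on that set by (F2).

\begin{proof}[\bf Proof of Proposition \ref{prop:exact}]
Sufficiency is clear from \eqref{eq:rules}.
For necessity, note that $g$ and $h$ are positive and continuous on the interior of $\{h>0\}$, whose boundary is a null set.
Suppose $g/h$ differs at two interior points $x_1$ and $x_2$.
Take $\mu_{1X}=0$ and $\mu_{2X}=x_1-x_2$, and choose $\pi_2/\pi_1$ strictly between $g(x_1)/g(x_2)$ and $h(x_1)/h(x_2)$.
In a neighborhood of $x_1$, the joint-mode rule selects the class with strictly smaller posterior probability.
Hence $\RM>\RB$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:normal}]
Rotations preserve normality, so (2) implies (1).
Assume (1).
By Proposition \ref{prop:exact} and continuity, for every $q$-dimensional subspace $E$,
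\begin{equation}\label{eq:flat}
\int_{w+E}f\Big/\max_{w+E}f\quad\text{does not depend on }w.
\end{equation}
This property is preserved by invertible affine maps.
Let $B_s=\{\phi\le s\}$ for $s>s_*=\min\phi$.

\emph{Step 1: the conditional mode is affine on each level set of the profile.}
For a $d\times q$ matrix $V$, put $m(x,V)=\min_y\phi(x+Vy,y)$.
The minimizer $y^*(x,V)$ is unique by (A2) and locally bounded by (F1), so it is continuous.
By the envelope theorem, $m$ is $C^1$ and $\partial m/\partial V_{ij}=y_j^*\,\partial m/\partial x_i$.
Property \eqref{eq:flat} gives $\int f(x+Vy,y)\,dy=c(V)e^{-m(x,V)}$ with $c(V)>0$.
For every smooth compactly supported $\chi$, it follows that
\begin{equation}\label{eq:test}
c(V)\int\chi(x)e^{-m(x,V)}\,dx=\iint\chi(x-Vy)f(x,y)\,dx\,dy.
\end{equation}
Both integrals are $C^1$ in $V$.
Taking $\chi\ge0$ and nonzero shows that $c$ is $C^1$.

We now differentiate in the slope of the flat, which is the device behind the range equations of \cite{john}.
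Write $\psi(x)=m(x,0)$ and $y^*(x)=y^*(x,0)$, and let $\bar y(x)=\int yf(x,y)\,dy/g(x)$.
Let $a_j\in\R^d$ be the gradient of $\ln c$ with respect to the $j$th column of $V$ at $V=0$.
Differentiating \eqref{eq:test} there gives
\[
\int\chi\,g\,(a_j-y_j^*\nabla\psi)\,dx=-\int g\,\bar y_j\nabla\chi\,dx.
\]
Thus the continuous function $g\bar y_j$ has the continuous weak gradient $g(a_j-y_j^*\nabla\psi)$, and so it is $C^1$.
Since $g=c(0)e^{-\psi}$, we obtain
\begin{equation}\label{eq:parallel}
\nabla\{\bar y_j(x)-a_j'x\}=\{\bar y_j(x)-y_j^*(x)\}\nabla\psi(x).
\end{equation}
The function $\psi$ is convex, $C^1$ and coercive.
Because $d\ge2$, each set $\{\psi=s\}$ with $s>s_*$ is a connected $C^1$ hypersurface on which $\nabla\psi\ne0$.
By \eqref{eq:parallel}, $\bar y_j(x)-a_j'x=\beta_j(\psi(x))$ on $\{\psi>s_*\}$ for some function $\beta_j$.
Restriction to a ray from the minimizer of $\psi$ shows that $\beta_j$ is $C^1$.
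Then \eqref{eq:parallel} gives $\beta_j'(\psi)=\bar y_j-y_j^*$, that is,
\[
y_j^*(x)=a_j'x+\beta_j(s)-\beta_j'(s)\qquad\text{whenever }\psi(x)=s.
\]
The points $(x,y^*(x))$ with $\psi(x)=s$ are exactly those at which translates of $\{0\}\times\R^q$ support $B_s$.
By rotation, the following holds for every $E$: the points at which translates of $E$ support $B_s$ lie in a $d$-dimensional flat, whose direction does not depend on $s$.

\emph{Step 2: the level sets are homothetic ellipsoids.}
Project $B_s$ orthogonally onto a subspace $H$ of dimension $d+1\ge3$.
A line in $H$ with direction $e$ supports the projection exactly when its preimage, a translate of $H^\perp+\R e$, supports $B_s$.
By Step 1 and (F3), the projection is an ellipsoid.
On every such $H$, the support function of $B_s$ is therefore a linear function plus the square root of a quadratic form.
Any two vectors lie in a common $H$.
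Hence the odd part of the support function is linear, and the square of its even part satisfies the parallelogram law.
It follows that $B_s=\{w:(w-z_s)'A_s(w-z_s)\le1\}$ with $A_s$ positive definite.

The points at which translates of $E$ support this ellipsoid span the flat $z_s+(A_sE)^\perp$.
By Step 1, $A_sE$ does not depend on $s$.
Thus $A_s^{-1}A_t$ preserves every $q$-dimensional subspace, and so it is a multiple of the identity.
After a linear change of variables, every $B_s$ is a ball, with center $z(s)$ and radius $r(s)$.

\emph{Step 3: the balls are concentric.}
Fix a unit vector $n$ and put $\zeta(s)=n'z(s)$.
The functions $r\pm\zeta$ are values of the support function of $B_s$.
They are nondecreasing in $s$, and concave because $\phi$ is convex.

Fix $s>s_*$ and a $q$-dimensional subspace $E\perp n$.
The two flats $z(s)\pm r(s)n+E$ are tangent to $B_s$.
For $t>0$ they meet $B_{s+t}$ in balls of radii $\lambda_\pm(t)$.
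These radii are positive, nondecreasing and concave in $t$, and Pythagoras' theorem gives
\[
\lambda_+(t)^2-\lambda_-(t)^2=4r(s)\{\zeta(s+t)-\zeta(s)\}.
\]
The maximum of $f$ on each flat is $e^{-s}$, so the integrals of $f$ over them agree by \eqref{eq:flat}.
This says that $\int_0^\infty(\lambda_+^q-\lambda_-^q)e^{-t}\,dt=0$.
Equivalently,
\begin{equation}\label{eq:average}
\int_0^\infty\{\zeta(s+t)-\zeta(s)\}\kappa(t)e^{-t}\,dt=0,\qquad
\kappa=\int_0^1\{\theta\lambda_+^2+(1-\theta)\lambda_-^2\}^{q/2-1}\,d\theta>0.
\end{equation}
The functions $\lambda_\pm(t)/t$ are nonincreasing.
For $q=1$, $\kappa=2/(\lambda_++\lambda_-)$ is nonincreasing and $t\kappa(t)$ is bounded near $0$.
For $q\ge2$, $\kappa(t)/t^{q-2}$ is nonincreasing and $\kappa$ is bounded near $0$.
In both cases $t\kappa(t)e^{-t}$ is integrable, and its ratio to $t^qe^{-t}$ is nonincreasing.
A variable $T$ with density proportional to $t\kappa(t)e^{-t}$ is therefore stochastically smaller than a Gamma$(q+1,1)$ variable $\Gamma$.
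Equation \eqref{eq:average} says that $\E[\{\zeta(s+T)-\zeta(s)\}/T]=0$.

Let $r'$ and $\zeta'$ denote right derivatives.
Concavity of $r\pm\zeta$ gives $|\zeta'(s)-\zeta'(s+a)|\le r'(s)-r'(s+t)$ for $0\le a\le t$.
Average over $a$, put $t=T$ and take expectations to obtain
\[
|\zeta'(s)|\le\E\{r'(s)-r'(s+T)\}\le\E\{r'(s)-r'(s+\Gamma)\}.
\]
Since $r'$ is nonnegative and nonincreasing, integration gives $\int_{s_1}^\infty|\zeta'|\le(q+1)r'(s_1)$ for every $s_1>s_*$.
So $\zeta$ has a finite limit at infinity.
If $\zeta$ exceeded this limit somewhere on $[s_1,\infty)$, it would attain its maximum there, and \eqref{eq:average} would fail at the maximizer.
The same argument applies to $-\zeta$.
Hence $\zeta$ is constant, and so is $z$.

\emph{Step 4: the radial function is normal.}
We now have $f(w)=F(|w-z|^2)$, with $F$ positive, continuous and decreasing.
By \eqref{eq:flat}, $\int_{\R^q}F(\rho+|y|^2)\,dy=cF(\rho)$ for all $\rho\ge0$.
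This is an integrated Cauchy equation \citep{lau}, which we can solve directly.
Apply it twice and use polar coordinates in $\R^{2q}$ to get
\[
F(\rho)=c_1\int_\rho^\infty(t-\rho)^{q-1}F(t)\,dt,\qquad c_1>0.
\]
Thus $F^{(q)}=(-\theta)^qF$ for some $\theta>0$, and $F$ is a linear combination of the functions $e^{-\theta\omega\rho}$ with $\omega^q=1$.
Among the roots with nonzero coefficient, those of smallest real part dominate as $\rho\to\infty$.
If they were a non-real conjugate pair, $F$ would change sign.
If the dominant root were $-1$, $F$ would be unbounded.
Hence only $\omega=1$ occurs, and $f$ is normal.
\end{proof}

The proof of Theorem \ref{thm:two} needs two lemmas on functions of one variable.

\begin{lemma}\label{lem:threshold}
Let $k\not\equiv0$ be log-concave on $\R$ and vanish at infinity.
For $\delta>0$, put $\tau=\sup\{s:k(s)>k(s-\delta)\}$ and $I=[\tau-\delta,\tau]$.
Then $\tau$ is finite, and for $s<\tau$ either $k(s)>k(s-\delta)$ or both values are zero.
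Moreover, every level set $\{k\ge u\}=[\alpha,\beta]$ with $u>0$ contains $I$ or is contained in $I$.
\end{lemma}

\begin{proof}
The set defining $\tau$ is nonempty because $k$ vanishes at $-\infty$.
It is bounded above because $k$ is eventually nonincreasing.
For $s<\tau$, choose $t>s$ with $k(t)>k(t-\delta)$.
Log-concavity gives $k(s)k(t-\delta)\ge k(s-\delta)k(t)$.
If $k(s-\delta)>0$, this forces $k(s)>k(s-\delta)$, which proves the first claim.

If $\alpha\le s\le\beta$ and $s<\alpha+\delta$, then $k(s)\ge u>k(s-\delta)$, so $s\le\tau$.
If $\alpha+\delta\le s\le\beta+\delta$ and $s>\beta$, then $k(s-\delta)\ge u>k(s)$, so $s\ge\tau$.
Thus $\tau$ lies between $\beta$ and $\alpha+\delta$, which is the second claim.
\end{proof}

\begin{lemma}\label{lem:contract}
Let $\rho$ be a probability density on $[\alpha,\beta]$ such that $\rho^{1/q}$ is concave.
Let $A$ be a subinterval of $[\alpha,\beta]$, or the complement of one in $[\alpha,\beta]$, with total length $t(\beta-\alpha)$.
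Then $\int_A\rho\ge t^{q+1}$.
\end{lemma}

\begin{proof}
Let $A_1\subset B_1\subset[\alpha,\beta]$ be closed intervals whose lengths have ratio $t$.
Then $A_1=c+t(B_1-c)$ for some $c\in B_1$.
Concavity gives $\rho(c+t(s-c))\ge t^q\rho(s)$, so $\int_{A_1}\rho\ge t^{q+1}\int_{B_1}\rho$.
This settles the case of an interval.
If $A$ consists of two end pieces, split $[\alpha,\beta]$ into two intervals, each containing one piece as a fraction $t$ of its length.
Adding the two inequalities completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:two}]
If $\mu_{1X}=\mu_{2X}$, both errors equal $1/2$.
Otherwise choose coordinates $x=(s,\xi)\in\R\times\R^{d-1}$ in which $\mu_{1X}=0$ and $\mu_{2X}=(\delta,0)$ with $\delta>0$.
Let $I_\xi$ and $J_\xi$ be the intervals of Lemma \ref{lem:threshold} for $h(\cdot,\xi)$ and $g(\cdot,\xi)$.
Outside a null set, each rule selects class 1 exactly when $s$ is below the right endpoint of its interval.
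Let $(S,\xi,Y)$ have density $f$.
Adding the errors of the two classes gives
\begin{equation}\label{eq:intervals}
2\RM=\Pr(S\notin I_\xi),\qquad2\RB=\Pr(S\notin J_\xi).
\end{equation}

Given $(S,\xi,Y)$, draw $U$ uniformly from $[0,f(S,\xi,Y)]$.
Given $(\xi,U)$, the density of $S$ is proportional to $v_U(\cdot,\xi)^q$ on $[\alpha,\beta]=\{h(\cdot,\xi)\ge U\}$.
Put $T=\min\{1,\delta/(\beta-\alpha)\}$.
By Lemma \ref{lem:threshold}, $I_\xi$ covers exactly a fraction $T$ of $[\alpha,\beta]$.
The interval $J_\xi$ has length $\delta$, so it covers at most this fraction.
Lemma \ref{lem:contract} and Jensen's inequality now give
\[
1-2\RM\ge\E[T^{q+1}]\ge(\E T)^{q+1},\qquad
2\RB\ge\E[(1-T)^{q+1}]\ge(1-\E T)^{q+1}.
\]
Taking roots and adding proves \eqref{eq:frontier}.
The same inequalities give
\[
2(\RM-\RB)\le\max_{0\le t\le1}\{1-t^{q+1}-(1-t)^{q+1}\}=1-2^{-q}.
\]
Example \ref{ex:cone} attains both bounds.
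\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sym}]
Translate so that $\mu_{2X}=-\mu_{1X}=\mu$.
By (A3), $h$ and $v_u$ are even.
The set $O_u=\{x:h(x+\mu)\ge u,\ h(x-\mu)\ge u\}$ is convex and symmetric.
On it, $\nu_u(x)=v_u(x+\mu)$ is concave and $\nu_u(-x)=v_u(x-\mu)$.
Let $\nu_u^-(x)$ and $\nu_u^+(x)$ be the smaller and the larger of $\nu_u(x)$ and $\nu_u(-x)$.

The class rejected at $x$ has the smaller profile, so only levels $u$ with $x\in O_u$ contribute to its marginal.
Also, $2\RB$ is the integral of the smaller of the two marginals.
Therefore
\begin{equation}\label{eq:layers}
2\RM\le\int_0^\infty\!\!\int_{O_u}(\nu_u^+)^q\,dx\,du,\qquad
2\RB\ge\int_0^\infty\!\!\int_{O_u}(\nu_u^-)^q\,dx\,du.
\end{equation}
Fix $u$ and $r>0$, and let $A=\{x\in O_u:\nu_u(x)\ge r\}$.
For $a_1,a_2\in A$ we have $-a_2\in O_u$, so concavity gives $\nu_u((a_1-a_2)/2)\ge r/2$.
Exchanging $a_1$ and $a_2$ shows that $\nu_u^-\ge r/2$ on $(A-A)/2$.
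By (F2), this set has volume at least $\vol(A)$.
Integrating over $r$ against $qr^{q-1}$ gives $\int_{O_u}\nu_u^q\le2^q\int_{O_u}(\nu_u^-)^q$.
Hence
\[
\int_{O_u}(\nu_u^+)^q=2\int_{O_u}\nu_u^q-\int_{O_u}(\nu_u^-)^q\le(2^{q+1}-1)\int_{O_u}(\nu_u^-)^q.
\]
With \eqref{eq:layers}, this proves the bound.
Example \ref{ex:sym} shows that it is sharp.
\end{proof}

The next lemma is a distributional form of Berwald's inequality.
The passage to the epigraph follows \cite{alonso}.
The comparison with an exponential variable is the classical one for distributions with increasing failure rate \citep{barlow}.

\begin{lemma}\label{lem:lorenz}
Under (A1), $P(A)\ge\Lambda(Q(A))$ for every Borel set $A\subset\R^d$.
\end{lemma}

\begin{proof}
Let $(X,T)$ have density proportional to $e^{-t}$ on the convex set $\{(x,t):h(x)\ge e^{-t}\}$.
Then $X$ has law $Q$.
The function $v(x,t)=v_{e^{-t}}(x)$ is concave on this set by (F2).
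With $V=v(X,T)$, we have
\[
P(A)=\E[V^q1\{X\in A\}]/\E[V^q].
\]
By (F1), $H(r)=-\ln\Pr(V\ge r)$ is convex on $[0,\infty)$, and $H(0)=0$.
Put $\varphi(a)=\sup\{r:H(r)\le a\}$.
Since $H(\theta r)\le\theta H(r)$ for $0<\theta\le1$, the ratio $\varphi(a)/a$ is nonincreasing.

The function $G(u)=\varphi(-\ln(1-u))^q/\E[V^q]$ is a quantile function of $V^q/\E[V^q]$.
Among events of a given probability, the one on which $V$ is smallest has the least weight, so $P(A)\ge\int_0^{Q(A)}G$.
Both $G$ and $\Lambda'$ integrate to one on $(0,1)$, and $G/\Lambda'$ is nonincreasing.
Hence $\int_0^uG\ge\Lambda(u)$ for all $u$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:multi}]
Let $A_k$ and $B_k$ be the decision regions of the joint-mode and Bayes rules, each translated by $-\mu_{kX}$.
Put $\rho=\sum_k\pi_kQ(A_k^c)$.
The joint-mode rule is Bayes under $Q$, so $\sum_k\pi_kQ(B_k^c)\ge\rho$.
Lemma \ref{lem:lorenz} and the convexity of $\Lambda$ give
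\[
1-\RM=\sum_k\pi_kP(A_k)\ge\Lambda(1-\rho),\qquad\RB=\sum_k\pi_kP(B_k^c)\ge\Lambda(\rho).
\]
This proves \eqref{eq:multi}.
Since $\Lambda(\rho)\ge\rho^{q+1}/(q+1)!$, we also have
\[
\rho\le\{(q+1)!\,\RB\}^{1/(q+1)},\qquad\RM\le\frac1{q!}\int_0^\rho\{\ln(1/t)\}^q\,dt,
\]
which give the upper bound in \eqref{eq:rate}.

We now verify \eqref{eq:example}.
In Example \ref{ex:multi}, the coordinates are independent under $Q$, with $t$ standard exponential and each $e^{u_j}$ uniform on $[1,N+1]$.
Moreover, $dP/dQ=v^q/\E_Q[v^q]$.
We have $v\le t$ everywhere, and $v\ge1$ when $t\ge1$ and all $u_j\ge\ln2$.
Hence
\[
\frac1{4e}\le e^{-1}(1-1/N)^N\le\E_Q[v^q]\le q!.
\]

Consider the classifier that sets $\hat k_j=1$ when the observed coordinate $bk_j+u_j$ exceeds $\ln(N+1)$.
It errs only if some $u_j\le\ln(1+1/N)$.
This event has $Q$-probability at most $1/N$, and $v\le b/N$ on it.
The bound on $\RB$ follows.

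Next suppose that the true class is $k$, that $t\ge b+1$, and that some index $i$ has $k_i=0$ and $u_i\ge b$.
Let $e_i$ be the $i$th unit vector.
The residual for class $k+e_i$ is $(t-b-1,u-be_i)$.
It lies in the support of $h$, and its profile is $e$ times that of the true class, so the joint-mode rule errs.
Require in addition that $\ln2\le u_j<b$ for all $j\ne i$.
The resulting events are disjoint for different $i$, and $v\ge b\ln2$ on each.
With $k$ uniform, their total probability under $Q$ is
\[
\frac1{eN}\cdot N\cdot\frac1{2N}\Big(1-\frac2N\Big)^{N-1}\ge\frac1{16eN}.
\]
The bound on $\RM$ follows.

For small $r$, choose the least $N\ge5$ with $4e(\ln N)^qN^{-q-1}\le r$.
Up to constants depending on $q$, we then have $b\asymp\ln(1/r)$ and $1/N\asymp(r/b^q)^{1/(q+1)}$.
Substitution in \eqref{eq:example} gives the lower bound in \eqref{eq:rate}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:near}]
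An invertible change of variables $(x,y)\mapsto(A_1x,A_2x+A_3y)$ alters neither the errors nor $\Delta$.
We may therefore take $C=I$.
Then (A4) says that $\nabla\phi(w)-w$ is $\eps$-Lipschitz.
Let $(X,Y)$ have density $f$, and let $y^*(x)$ minimize $\phi(x,\cdot)$.

(1) Integration by parts gives $\E[(Y-y^*(x))'\nabla_y\phi(x,Y)\mid X=x]=q$.
Since $\nabla_y\phi(x,y^*(x))=0$, it follows that
\begin{equation}\label{eq:moment}
\frac q{1+\eps}\le\E[\,|Y-y^*(x)|^2\mid X=x]\le\frac q{1-\eps}.
\end{equation}
The upper bound is standard; see \cite{durmus}.
The envelope theorem and differentiation under the integral now give
\begin{equation}\label{eq:lipschitz}
\Big|\nabla\ln\frac gh(x)\Big|
=\big|\E[\nabla_x\phi(x,y^*(x))-\nabla_x\phi(x,Y)\mid X=x]\big|
\le\lambda:=\eps\sqrt{\frac q{1-\eps}}.
\end{equation}
The function $-\ln h(x)-(1-\eps)|x|^2/2$ is a partial minimum of a convex function, and so is convex.
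By Pinsker's inequality and (F4), the total variation distance satisfies
\[
2\,\mathrm{TV}(P,Q)\le\sqrt{2\,\mathrm{KL}(P\|Q)}\le\frac{\lambda}{\sqrt{1-\eps}}=\frac{\eps\sqrt q}{1-\eps}.
\]
Replacing $P$ by $Q$ changes the error of any rule by at most $\mathrm{TV}(P,Q)$.
The joint-mode rule is Bayes under $Q$, which proves (1).

(2) Use \eqref{eq:intervals} with $\delta=\Delta$.
The function $g(x)e^{(1-\eps)|x|^2/2}$ is log-concave by (F1), and $g(x)e^{(1+\eps)|x|^2/2}$ is log-convex by H\"older's inequality.
Fix $\xi$, put $\gamma(s)=-\ln g(s,\xi)$, and let $s_0$ minimize $\gamma$.
Then
\begin{equation}\label{eq:curvature}
|\gamma'(s)-(s-s_0)|\le\eps|s-s_0|.
\end{equation}Hence the conditional law of $S-s_0$ tends to $N(0,1)$ in total variation, uniformly over $\xi$ and over the models.
An interval of length $\Delta$ centered at $s_0+c$ therefore misses $S$ with conditional probability
\begin{equation}\label{eq:miss}
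\Phi(c-\Delta/2)+\Phi(-c-\Delta/2)+o(1),
\end{equation}
uniformly in $c$.
The main term increases strictly with $|c|$.

The profile takes equal values at the endpoints of $I_\xi$.
By \eqref{eq:lipschitz}, $|\int_{I_\xi}\gamma'|\le\lambda\Delta$.
If $I_\xi$ is centered at $s_0+c$, then \eqref{eq:curvature} gives
\[
(1-\eps)|c|\le\lambda+\eps\Delta/2.
\]
The same bound holds for $J_\xi$ with $\lambda$ replaced by $0$.
Since $\lambda\to\eta$, this proves the limit of $\RB$ and the upper bound on $\sup\RM$.

For the lower bound, take Example \ref{ex:near}.
By symmetry in $y$, we have $y^*(x)=0$.
Up to a constant, $-\ln h(x)$ equals $(1-\eps)x^2/2$ for $x\ge0$ and $(1+\eps)x^2/2$ for $x\le0$.
The center of the interval $I$ thus tends to $0$.
On the regions $|y|\le x$, $|x|\le|y|$ and $|y|\le-x$, the function $\dist(w,L)^2$ equals $0$, $(|y|-x)^2/2$ and $|w|^2$, respectively.
Consequently,
\begin{equation}\label{eq:derivative}
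\partial_x\phi(x,y)=x-\eps\max\{|x|,|y|\}.
\end{equation}
Since $\E[\partial_x\phi(X,Y)]=0$, we get $\E X\ge\eps\E|Y|$.
By \eqref{eq:moment} and (F4),
\[
(\E|Y|)^2\ge\frac q{1+\eps}-\frac1{1-\eps},
\]
so $\liminf\E X\ge\eta$.
Also $\E[\gamma'(X)]=0$, and \eqref{eq:curvature} gives $|\E X-s_0|\le\eps\E|X-s_0|=O(\eps)$.
Hence $\liminf|c|\ge\eta$, and \eqref{eq:miss} completes the proof of (2).

(3) Sufficiency follows from (1).
Conversely, suppose that $\eps\sqrt q\ge\eta_0>0$ along a subsequence.
The class of models grows with $\eps$, so we may reduce $\eps$ to $\eta_0/\sqrt q$.
If $q$ is unbounded along the subsequence, part (2) gives a positive limiting excess error along a further subsequence.
Otherwise one pair $(\eps,q)$ occurs infinitely often.
For that pair, \eqref{eq:derivative} shows that Example \ref{ex:near} has $h'(0)=0<g'(0)$.
Proposition \ref{prop:exact} then gives a fixed model with positive excess error.
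\end{proof}

\end{document}
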